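# A sharp rate barrier for strongly convergent stable methods with prescribed coefficients in monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations $x_n=v-\sum_{k\le n}h_{n,k}Ax_k$ for finding a zero of an inverse strongly monotone operator $A$ on a real Hilbert space. The sequence $\{x_n\}$ lists every point at which $A$ is evaluated. The coefficients are prescribed and bounded on average, and off the diagonal they may have either sign. We prove that if such a method converges in norm for every solvable problem in $\ell_2$, then it fails to converge linearly on the scalar equation $\sigma x=0$ for almost every $\sigma\in(0,1)$. Nor can its errors on these equations be bounded by $\psi(\sigma n)$ with $\psi$ nonincreasing and integrable. For a regular scale of functions $\psi$, integrability is the exact threshold. The counterexamples use a single operator and exact evaluations. Applications are given to inertial Halpern-type algorithms with prescribed parameters, to linear multistep methods and to the fast Krasnosel'skiĭ–Mann algorithm.

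**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** Inverse strongly monotone; Strong convergence; Linear convergence; Halpern iteration; Inertial algorithm; Lower bound

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. Given a maximal monotone operator $B:H\to2^H$ and an inverse strongly monotone operator $A:H\to H$, we are concerned with the inclusion

$$0\in(A+B)u. \tag{1}$$

After multiplying both operators by a constant, we may assume that $A$ is 1-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$.

The forward-backward algorithm with a suitable constant step converges weakly whenever (1) is solvable, and linearly when $A$ is also strongly monotone. In general it does not converge in norm, even for $B=0$. The first example of this kind is due to Genel and Lindenstrauss [2]. Later ones were found by Güler [3], Hundal [4] and Bauschke et al. [5].

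**Theorem 1.1** ([3, 5]) *There are a 1-inverse strongly monotone operator $A$ on $\ell_2$ with a zero, and a starting point, for which $x_{n+1}=x_n-Ax_n$ converges weakly but not in norm.*

In 2026, similar examples were obtained for Cesàro means of these iterates [6] and for FISTA [7]. The usual remedy is the anchor introduced by Halpern [8]. The following is a special case of results of Chidume and Chidume [9] and Suzuki [10].

**Theorem 1.2** ([9, 10]) *Let $A:H\to H$ be 1-inverse strongly monotone with a zero. Let $\{a_n\}\subset(0,1)$ satisfy $a_n\to0$ and $\sum a_n=\infty$. Then the sequence*

$$x_0=v,\qquad x_{n+1}=a_nv+(1-a_n)(x_n-Ax_n) \tag{2}$$

*converges in norm to a zero of $A$.*

Anchored methods tend to be slow, and inertia is often added to accelerate them. Adamu et al. [1] studied such an algorithm in 2-uniformly convex and uniformly smooth Banach spaces. In a Hilbert space it reads

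$$\begin{cases}y_n=w_n+\mu_n(w_n-w_{n-1}),\\ w_{n+1}=a_nv+b_ny_n+c_n(I+\lambda_nB)^{-1}(y_n-\lambda_nAy_n),\end{cases} \tag{3}$$

where $a_n+b_n+c_n=1$. Their proof of strong convergence uses $\sum a_n=\infty$. Their experiments, in which (3) outperforms FISTA, use $a_n=0$. This raises the question whether some combination of anchoring, inertia and memory can have both the strong convergence of the anchored method and the linear rate of the unanchored one.

Optimal anchors for a known contraction factor were determined in [11, 12]. Sublinear rates for Halpern's iteration under error bounds appear in [13]. Shehu [14] showed that, within a family of Halpern schedules, optimal behavior on contractions forces slow behavior on rotations. These results, like the counterexamples above, do not decide the question for general methods.

Our purpose is to answer it in the negative for all methods whose coefficients are prescribed and bounded on average, with convergence and rates referring to all evaluation points. Theorem 3.5 shows that such a method, if it always converges weakly, has a counterexample like that of Theorem 1.1 as soon as it is fast on scalar linear equations. Theorem 3.7 identifies the threshold. For example, on $\sigma$-strongly monotone problems, a relative error of order $1/(t\log t)$ for large $t=\sigma n$ is compatible with strong convergence in general, whereas $1/(t\log^2t)$ is not. Since $\ell_2$ is one of the spaces considered in [1], the barrier also applies to theorems stated for that class of spaces.

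## 2 Preliminaries

For the lower bounds it suffices to take $B=0$. A *problem* is a pair $(A,v)$, where $A$ is a 1-inverse strongly monotone operator with a zero on a separable real Hilbert space, and $v$ is a starting point. Every problem can be placed in $\ell_2$ by adding a summand on which $A=0$.

**Definition 2.1** A *method* is a real array $(h_{n,k})_{n,k\ge0}$ with $h_{n,n}\ge0$ and $h_{n,k}=0$ for $k>n$. Its *orbit* on $(A,v)$ is defined by

$$x_n=v-\sum_{k=0}^nh_{n,k}Ax_k,\qquad n\ge0. \tag{4}$$

The method is *convergent* if every orbit converges weakly to a zero of its operator. It is *strongly convergent* if this always holds in norm. It is *stable* if, for some $M\ge1$,

$$\sum_{k=0}^N|h_{n,k}|\le M(N+1)\qquad\text{for all }n,N\ge0.$$

The orbit is uniquely determined, because $I+h_{n,n}A$ is bijective by Minty's theorem [15]. A positive diagonal entry represents a backward step.

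Every bounded array is stable. By the uniform boundedness principle, the array is bounded whenever summable evaluation errors leave the orbits for $A=0$ bounded. Writing a nonincreasing sequence as a superposition of indicators of initial intervals, we see that stability implies

$$\sum_k|h_{n,k}|\rho_k\le M\sum_k\rho_k\qquad\text{whenever }\rho_0\ge\rho_1\ge\dots\ge0. \tag{5}$$

For $0<\sigma\le1$, we denote by $P_n(\sigma)$ the orbit on the *test problem* $H=\mathbb R$, $Ax=\sigma x$, $v=1$.

We shall construct orbits first and operators afterwards, as is done in performance estimation [16]. A *record* with start $v$ is a sequence of pairs $(x_n,g_n)$ satisfying $x_n=v-\sum_kh_{n,k}g_k$. Its *slacks* are

$$S(n,m)=\langle g_n-g_m,x_n-x_m\rangle-\|g_n-g_m\|^2,\qquad S(n;z)=\langle g_n,x_n-z\rangle-\|g_n\|^2.$$

Slacks add under orthogonal sums of records.

**Lemma 2.2** *If $S(n,m)\ge0$ and $S(n;z)\ge0$ for all $n,m$, then $\{x_n\}$ is the orbit on a problem $(A,v)$ with $Az=0$.*

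*Proof* The inequalities say that the map $x_n\mapsto x_n-2g_n$, $z\mapsto z$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [17], it extends to a nonexpansive $T:H\to H$. Then $A=(I-T)/2$ is 1-inverse strongly monotone, $Az=0$ and $Ax_n=g_n$. □

**Lemma 2.3** *For each convergent method there is $C_0$ such that $\sup_n\|x_n-z\|\le C_0\|v-z\|$ for every problem and each of its zeros $z$.*

*Proof* Otherwise, translation and scaling give problems $(A_i,v_i)$ with $A_i0=0$ and $\|v_i\|=2^{-i}$ whose orbits leave the ball of radius $i$. Their orthogonal sum is a problem with an unbounded orbit, contradicting weak convergence. □

For $0<\sigma\le1/2$ and $\theta\ge0$, we call the scalar record $(\theta P_n(\sigma),\theta\sigma P_n(\sigma))$ the *clock* $\mathcal C(\sigma,\theta)$. Its start is $\theta$, and its slacks satisfy

$$S(n,m)\ge\tfrac12\theta^2\sigma\big(P_n(\sigma)-P_m(\sigma)\big)^2,\qquad S(n;z)\ge\tfrac12\theta^2\sigma P_n(\sigma)^2-\theta z\sigma P_n(\sigma). \tag{6}$$

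Clocks will be added to other records to compensate for negative slacks. For a convergent method, Lemma 2.3 allows us to add countably many, provided that their starts are square summable.

**Lemma 2.4** *Let the method be stable and convergent.*

(i) *If $\sigma\le1/(3M(N+1))$, then $P_n(\sigma)\ge1/2$ for $n\le N$.*

(ii) *Let $\{\rho_n\}$ be nonnegative, nonincreasing and summable. There is a sum of clocks with $S(n;0)\ge\rho_n$ for all $n$, whose start $y$ satisfies $\|y\|^2\le96M\sum\rho_n$.*

*Proof* (i) The number $e=\max_{n\le N}|P_n(\sigma)-1|$ satisfies $e\le(1+e)/3$ by (4).

(ii) For $i\ge0$, take $\mathcal C(\sigma_i,\theta_i)$ with $\sigma_i=1/(3M2^{i+1})$ and $\theta_i^2=8\rho_{2^i-1}/\sigma_i$. By (i) and (6), this clock supplies the required slack when $2^i\le n+1<2^{i+1}$. Moreover, $\sum_i\theta_i^2=48M\sum_i2^i\rho_{2^i-1}\le96M\sum_n\rho_n$. □

## 3 Main result

The proof is based on the following condition.

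**(H)** There are a nonincreasing integrable function $\psi:[0,\infty)\to[0,\infty)$ and a set $\Gamma\subset(0,1]$ with $\inf\Gamma=0$ such that $|P_n(\sigma)|\le\psi(\sigma n)$ for all $\sigma\in\Gamma$ and $n\ge0$.

We first show that linear convergence implies (H), however its constants depend on $\sigma$. The argument is a version of the classical two-constants estimate [18].

**Lemma 3.1** *Suppose that a convergent method satisfies $\limsup_n|P_n(\sigma)|^{1/n}<1$ on a subset of $(0,1)$ of positive measure. Then there are $C,c>0$ such that $|P_n(\sigma)|\le Ce^{-c\sigma n}$ for all $n$ and $0<\sigma\le1/2$.*

*Proof* Let $\mathbb D=\{\sigma\in\mathbb C:|\sigma-\frac12|<\frac12\}$. For $\sigma\in\overline{\mathbb D}$ we have $\operatorname{Re}\sigma\ge|\sigma|^2$, so multiplication by $\sigma$ is 1-inverse strongly monotone on $\mathbb C=\mathbb R^2$. By (4), $P_n$ is a rational function with no poles in $\overline{\mathbb D}$. By Lemma 2.3, $|P_n|\le C_0$ there.

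For some integer $m$, the compact set

$$E=\{s\in[1/m,1-1/m]:|P_n(s)|\le me^{-n/m}\text{ for all }n\}$$

has positive measure. Consider the Green potential

$$U(\sigma)=\int_E\log\left|\frac{\sigma+s-2\sigma s}{\sigma-s}\right|ds.$$

It is continuous on $\overline{\mathbb D}$, zero on $\partial\mathbb D$ and harmonic on $\mathbb D\setminus E$. For real $\sigma\in(0,1)$, its integrand equals

$$\frac12\log\left(1+\frac{4\sigma(1-\sigma)s(1-s)}{(\sigma-s)^2}\right)\ge\sigma(1-\sigma)s(1-s).$$

Thus $U(\sigma)\ge c'\sigma$ on $(0,1/2]$ for some $c'>0$.

Put $C=\max\{C_0,m\}$. The function $\log(|P_n|/C)+nU/(m\max U)$ is subharmonic on $\mathbb D\setminus E$ and nonpositive on $E\cup\partial\mathbb D$. By the maximum principle it is nonpositive on $\overline{\mathbb D}$, which proves the lemma. □

In Lemmas 3.2–3.4 the method is stable and convergent, and (H) holds. We may assume $\psi(0)\ge1$. Put $\Psi=\psi(0)+\int_0^\infty\psi$, so that $\sigma\sum_k\psi(\sigma k)\le\Psi$ for $\sigma\le1$.

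Choose $n_i\to\infty$ such that $h_k=\lim_ih_{n_i,k}$ exists for every $k$. The weights $h_k$ also satisfy (5). Suppose that a record converges and that $\|g_k\|\le\rho_k$, with $\{\rho_k\}$ nonincreasing and summable. Then

$$\lim_nx_n=v-\sum_kh_kg_k. \tag{7}$$

Indeed, the terms with $k\ge N$ contribute at most $M\sum_k\min\{\rho_k,\rho_N\}$ to any row, and this tends to zero as $N\to\infty$. In particular,

$$\sigma\sum_kh_kP_k(\sigma)=1,\qquad\sigma\in\Gamma. \tag{8}$$

Write $t^\pm=\max\{\pm t,0\}$ and $d_\sigma=\sigma\sum_kh_kP_k(\sigma)^+$. Since $|d_\sigma|\le M\Psi$, we may replace $\Gamma$ by a sequence tending to zero along which $d_\sigma$ converges to a number $d$.

We now describe a *stage*. It will move the limit of a record by an amount of order $\vartheta$, using clocks whose squared starts are only of order $\vartheta^2$. Fix $\eta\in(0,1)$ and put

$$K=\frac{M\Psi}{\eta},\qquad \Xi=4K\Psi,\qquad \chi(\eta)=\eta+\int_0^\infty\min\{2\eta,\psi(t)\}\,dt.$$

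Since $\psi$ is integrable, $\chi(\eta)\to0$ as $\eta\to0$. Fix also $0<\kappa\le1/(2K)$.

Suppose we are given numbers $0<\omega\le\vartheta$ and a record that converges in norm to $p$ and has only finitely many nonzero $g_n$. We make the following choices, in order.

1. Choose $N$ such that $g_n=0$ and $\|x_n-p\|\le\omega$ for $n>N$. Put $\varepsilon=1/(3M(N+1))$ and $\tilde q_n=P_n(\varepsilon)$. Since $\tilde q_n\to0$, there is $N'$ with $\tilde q_n\le1/8$ for $n\ge N'$.

2. Choose $\sigma\in\Gamma$ with $\sigma\le\varepsilon$ and $\sigma(2+\Psi N')\le\eta$. With $[t]=\min\{1,t^+\}$, put
$$q_n=P_n(\sigma),\qquad s_n=[\,2-8\tilde q_n\,]\cdot[\,|q_n|/\eta-1\,].$$

3. Choose $\tau\in[-1,1]$ and $\nu\in[0,1]$, and put $F(t)=t^+-\tau t^-+\nu$. Finally, choose a vector $w$ with $\|w\|\le\vartheta$.

The new record agrees with the old one for $n\le N$. For $n>N$ it is determined by

$$g_n=\sigma s_n^2u_n,\qquad u_n=F(q_n)w+\kappa(x_n-p). \tag{9}$$

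This is well defined because $h_{n,n}\ge0$. By Lemma 2.4(i), $s_n=0$ for $n\le N$, and clearly $s_n=0$ for all large $n$. Since $s_n^2\le\psi(\sigma n)/\eta$, inequality (5) gives

$$\sigma\sum_k|h_{n,k}|s_k^2\le K,\qquad\sigma\sum_k|h_k|s_k^2\le K. \tag{10}$$

Furthermore,

$$\sigma(1-s_n^2)|q_n|\le\rho_n:=\sigma\min\{2\eta,\psi(\sigma n)\}+\sigma\Psi\mathbf 1_{\{n<N'\}},\qquad\sum_n\rho_n\le\chi(\eta), \tag{11}$$

and $\{\rho_n\}$ is nonincreasing.

**Lemma 3.2** *The record produced by a stage has the following properties.*

(i) *For $n>N$ we have $x_n=p-\xi_nw+r_n$, with $|\xi_n|\le\Xi$, $\|r_n\|\le2\omega$ and $\|u_n\|\le5\Psi\vartheta$.*

(ii) *There is a number $D$, independent of $w$ and affine in $\tau$, such that*

$$|D-d_\sigma-\tau(1-d_\sigma)|\le M\chi(\eta)+K(\nu+\kappa\Xi).$$

*If the new record converges to $p'$, then $\|p'-p+Dw\|\le\omega$.*

(iii) *There is $C_1$, depending only on $\Psi,\eta,\kappa$, such that for $n,m>N$,*

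$$S(n,m)\ge-C_1\vartheta^2\big(\sigma(q_n-q_m)^2+\varepsilon(\tilde q_n-\tilde q_m)^2\big).$$

*Proof* (i) Denote the old points by $x_n^0$. For $n>N$, define recursively

$$\xi_n=\sigma\sum_{N<k\le n}h_{n,k}s_k^2\big(F(q_k)-\kappa\xi_k\big),\qquad r_n=x_n^0-p-\kappa\sigma\sum_{N<k\le n}h_{n,k}s_k^2r_k.$$

Substitution gives $x_n=p-\xi_nw+r_n$. We have $|F(q_k)|\le2\Psi$ and $\kappa K\le1/2$. Taking maxima over $(N,n]$ and using (10), we obtain

$$\max|\xi_k|\le2K\Psi+\tfrac12\max|\xi_k|,\qquad\max\|r_k\|\le\omega+\tfrac12\max\|r_k\|.$$

This proves the first two bounds. It follows that $\|u_n\|\le(2\Psi+\kappa\Xi+2\kappa)\vartheta\le5\Psi\vartheta$.

(ii) Put $D=\sigma\sum_{k>N}h_ks_k^2(F(q_k)-\kappa\xi_k)$. By (8),

$$\sigma\sum_kh_k(q_k^+-\tau q_k^-)=d_\sigma+\tau(1-d_\sigma).$$

By (5) and (11), inserting the factors $s_k^2$ changes this sum by at most $M\chi(\eta)$. By (10), the remaining terms of $D$ contribute at most $K(\nu+\kappa\Xi)$. Finally, (7) gives $p'=p-Dw-\kappa\sigma\sum_{k>N}h_ks_k^2r_k$, and the last term has norm at most $2\kappa K\omega\le\omega$.

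(iii) Let $\Delta$ denote the value at $n$ minus the value at $m$. Put $V=5\Psi\vartheta$ and $Q=\Delta(s^2u)$. Then

$$\langle Q,\Delta u\rangle=\|\Delta(su)\|^2-(\Delta s)^2\langle u_n,u_m\rangle,\qquad\|Q\|\le\|\Delta(su)\|+V|\Delta s|.$$

Hence $\langle Q,\Delta u\rangle\ge\frac12\|Q\|^2-2V^2(\Delta s)^2$. Since $\kappa\Delta x=\Delta u-(\Delta F(q))w$ and $F$ is 1-Lipschitz, Young's inequality yields

$$\kappa\langle Q,\Delta x\rangle\ge\tfrac14\|Q\|^2-2V^2(\Delta s)^2-\vartheta^2(\Delta q)^2.$$

Now $\Delta g=\sigma Q$ and $\kappa\sigma\le1/4$, so

$$S(n,m)\ge-\frac\sigma\kappa\big(2V^2(\Delta s)^2+\vartheta^2(\Delta q)^2\big).$$

It remains to use $|\Delta s|\le8|\Delta\tilde q|+|\Delta q|/\eta$ and $\sigma\le\varepsilon$. □

A *staged record* is obtained from the constant record $(v,0)$ by finitely or infinitely many successive stages with the same $\eta$ and $\kappa$. The data of stage $j$ carry the index $j$. In particular, $p_j$ is the limit before stage $j$. We always choose $N_{j+1}>N_j$ so large that

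$$|P_m(\sigma_j)|\le\eta/2\qquad\text{for }m>N_{j+1}. \tag{12}$$

Put $I_0=\{n\le N_1\}$ and $I_j=\{N_j<n\le N_{j+1}\}$, with $N_{j+1}=\infty$ if stage $j$ is the last. Later stages do not alter the terms indexed by $I_j$, so infinitely many stages also define a record. A further stage requires the current record to converge, and we shall verify this in each application.

**Lemma 3.3** *For every $\Lambda>0$ there is $C_2$, depending only on $\Lambda,\Psi,\eta,\kappa$, with the following property. Suppose that a staged record satisfies, for $j\ge1$ and $n\in I_j$,*

$$\langle g_n,x_n-x_m\rangle\ge\begin{cases}-\Lambda\vartheta_j^2\sigma_j,&m>N_{j+1},\\-\Lambda\vartheta_j^2\varepsilon_j,&m\le N_j.\end{cases} \tag{13}$$

*For each $j$, add clocks $\mathcal C(\sigma_j,\theta_j)$ and $\mathcal C(\varepsilon_j,\theta_j')$, where the starts are square summable and $\theta_j,\theta_j'\ge C_2\vartheta_j$. Then the enlarged record satisfies $S(n,m)\ge0$ for all $n,m$.*

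*If, in addition, $\langle g_n,x_n\rangle\ge-\Lambda\vartheta_j^2\sigma_j$ for $j\ge1$ and $n\in I_j$, then it also satisfies $S(n;0)\ge0$ for all $n$.*

*Proof* Take $C_2^2=\max\{2C_1,\,32\eta^{-2}(\Lambda+25\Psi^2)\}$. Pairs in $I_0$ have nonnegative slack. Pairs within any other $I_j$ are covered by Lemma 3.2(iii) and (6).

For indices in different intervals, the slack of the staged record is at least

$$\big(\langle g_n,x_n-x_m\rangle-2\|g_n\|^2\big)+\big(\langle g_m,x_m-x_n\rangle-2\|g_m\|^2\big).$$

We compensate each bracket with the clocks of its own stage. Let $n\in I_j$ with $g_n\ne0$. Then $s_n>0$, so $|P_n(\sigma_j)|>\eta$ and $P_n(\varepsilon_j)<1/4$. Also, $2\|g_n\|^2\le25\Psi^2\vartheta_j^2\sigma_j$.

If $m>N_{j+1}$, then by (12) the first clock supplies at least $\theta_j^2\sigma_j\eta^2/8$. If $m\le N_j$, then $P_m(\varepsilon_j)\ge1/2$, and the second clock supplies at least $(\theta_j')^2\varepsilon_j/32$. By (13), this suffices in both cases. For $S(n;0)$, the first clock supplies at least $\theta_j^2\sigma_j\eta^2/2$, which also suffices. □

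Because the coefficients may have either sign, the sign of $d$ is not evident. It is forced by the boundedness of orbits.

**Lemma 3.4** *We have $d>0$.*

*Proof* Suppose that $d\le0$. Fix $R$ with $R^2>C_0^2(2+96M)$. Choose $\eta$, and then $\kappa\le1/(2K)$, such that

$$M\chi(\eta)\le\tfrac14,\qquad R^2\chi(\eta)\le1,\qquad K\kappa\Xi\le\tfrac14,\qquad\kappa(\Xi+2)\le\eta^2/8.$$

Let $C_2$ correspond to $\Lambda=10\Psi(\Xi+3)$. Choose an integer $J$ so large that $\vartheta=R^2/J$ satisfies

$$C_2\vartheta\le\sqrt\vartheta,\qquad JC_2^2\vartheta^2\le1,\qquad5\Psi(\Xi+3+5\Psi)\vartheta\le\eta^2/8.$$

We perform $J$ stages in $\mathbb R$, starting from $v=1$, with $w_j=\vartheta_j=\vartheta$, $\omega_j=\vartheta/J$ and $\nu_j=0$. At stage $j$, take $\sigma_j$ so small that $d_{\sigma_j}\le1/8$. By Lemma 3.2(ii), $D$ is positive for $\tau=1$ and negative for $\tau=-1$. Choose $\tau_j$ so that $D=0$.

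Consider the record after any number of these stages. By Lemma 3.2, $|p_j-1|\le\vartheta$, and for $n\in I_j$,

$$|x_n-1|\le(\Xi+3)\vartheta,\qquad|g_n|\le5\Psi\sigma_j\vartheta.$$

Thus (13) holds. After adding the clocks $\mathcal C(\sigma_j,\sqrt\vartheta)$ and $\mathcal C(\varepsilon_j,C_2\vartheta)$, all slacks $S(n,m)$ are nonnegative.

Let $z$ have coordinate $\sqrt\vartheta$ in each clock $\mathcal C(\sigma_j,\sqrt\vartheta)$, and coordinate $0$ elsewhere. We estimate $S(n;z)$, using the notation of stage $j$. By (6), the clock $\mathcal C(\sigma_j,\sqrt\vartheta)$ contributes at least

$$\vartheta\sigma_j(q_n^2/2-q_n).$$

If $s_n=0$, this is at least $-\vartheta\rho_n^{(j)}$, where $\rho^{(j)}$ is given by (11). If $s_n>0$, then $n\in I_j$ and $|q_n|>\eta$. Our choices give

$$|u_n-\vartheta F(q_n)|\le\vartheta\eta^2/8,\qquad|u_n(x_n-g_n-1)|\le\vartheta\eta^2/8.$$

Since $F(t)\ge t$, the staged record contributes

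$$g_n(x_n-g_n)\ge\vartheta\sigma_j(s_n^2q_n-\eta^2/4).$$

The two contributions together are again at least $-\vartheta\rho_n^{(j)}$. The clocks $\mathcal C(\varepsilon_j,C_2\vartheta)$ contribute nonnegative amounts. Therefore

$$S(n;z)\ge-\vartheta\sum_j\rho_n^{(j)}.$$

The sequence $\vartheta\sum_j\rho_n^{(j)}$ is nonincreasing in $n$, and its sum is at most $J\vartheta\chi(\eta)\le1$. Add the clocks of Lemma 2.4(ii) for this sequence, and extend $z$ by zeros. By Lemma 2.2, the result is an orbit on a problem having $z$ as a zero. In particular its first coordinate converges, so the next stage can be performed.

After $J$ stages, the squared distance from the start to $z$ is at most $1+JC_2^2\vartheta^2+96M\le2+96M$. Every clock tends to zero, so the squared distance from the orbit to $z$ has lower limit at least $J\vartheta=R^2$. This contradicts Lemma 2.3. □

**Theorem 3.5** *Let a method be stable and convergent. Suppose that either*

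(a) *$\limsup_n|P_n(\sigma)|^{1/n}<1$ on a subset of $(0,1)$ of positive measure, or*

(b) *condition* (H) *holds.*

*Then there are a 1-inverse strongly monotone operator $A:\ell_2\to\ell_2$ and a starting point whose orbit converges weakly to a zero of $A$ but has no norm convergent subsequence.*

*Proof* By Lemma 3.1, it is enough to treat (b). As in the earlier counterexamples [2, 4, 6], the orbit will follow a slowly turning curve.

In $L_2(\mathbb R)$, put $z_j(t)=(4/\pi)^{1/4}\exp(-2(t-\log j)^2)$ for $j\ge1$. Then $\langle z_j,z_k\rangle=\exp(-\log^2(k/j))$. Consequently, the $z_j$ are unit vectors tending weakly to zero, and

$$\|z_j-z_{j+1}\|\le\frac{\sqrt2}{j},\qquad\langle z_j-z_{j+1},z_j-z_k\rangle\ge\langle z_j-z_{j+1},z_j\rangle\ge0\quad(k>j). \tag{14}$$

By Lemma 3.4, $d>0$. Choose $\eta$ with $M\chi(\eta)\le d/8$, and put

$$\tau=0,\qquad\nu=\min\Big\{1,\frac d{16K}\Big\},\qquad\kappa=\min\Big\{\frac1{2K},\frac\nu\Xi\Big\}.$$

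We construct a staged record with start $z_1$ such that

$$\|p_j-z_j\|\le j^{-2}. \tag{15}$$

This holds for $j=1$. Given $p_j$, take $\omega_j=(j+1)^{-2}$ and $\vartheta_j=\max\{1,5/d\}/j$. Choose $\sigma_j$ so small that also $\sigma_j\le\varepsilon_j/j$ and $d_{\sigma_j}\ge3d/4$. Lemma 3.2(ii) then gives $D_j\ge d/2$. Set

$$w_j=(p_j-z_{j+1})/D_j.$$

By (14) and (15), $\|w_j\|\le\vartheta_j$. If the new record converges, Lemma 3.2(ii) gives (15) for $j+1$.

We now check the hypotheses of Lemma 3.3 for the record obtained after any number of stages. The constants below are independent of $j$, $n$, $m$ and the number of stages. Since $F(q_n)-\kappa\xi_n\ge\nu-\kappa\Xi\ge0$, formula (9) and Lemma 3.2(i) give, for $n\in I_j$,

$$x_n=z_j+O(j^{-1}),\qquad g_n=\sigma_j\big(\gamma_n(z_j-z_{j+1})+O(j^{-2})\big),\qquad0\le\gamma_n\le C. \tag{16}$$

If $m\in I_k$ with $k>j$, then $x_n-x_m=z_j-z_k+O(j^{-1})$. Hence (14) and (16) imply

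$$\langle g_n,x_n-x_m\rangle\ge-C\sigma_jj^{-2},\qquad\langle g_n,x_n\rangle\ge-C\sigma_jj^{-2}.$$

If $m\le N_j$, then $|\langle g_n,x_n-x_m\rangle|\le C\sigma_j/j\le C\varepsilon_jj^{-2}$.

Thus both parts of Lemma 3.3 apply with a fixed $\Lambda$. Take $\theta_j=\theta_j'=C_2\vartheta_j$, which is a square summable sequence. By Lemma 2.2, the enlarged record is an orbit on a problem with zero $0$, and so it converges weakly.

After finitely many stages, the staged record lies in a finite-dimensional space. It therefore converges in norm, and the induction continues. The same estimates apply to the record with infinitely many stages, which is thus a component of an orbit in $L_2(\mathbb R)\oplus\ell_2\cong\ell_2$. By (16), this component tends weakly to zero while its norm tends to one. No subsequence of the orbit can converge in norm. □

**Corollary 3.6** *Let a method be stable and strongly convergent. Then $\limsup_n|P_n(\sigma)|^{1/n}=1$ for almost every $\sigma\in(0,1)$. Moreover, for every positive, nonincreasing and integrable $\psi$,*

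$$\lim_{\sig\to0^+}\ \sup_{n\ge0}\frac{|P_n(\sigma)|}{\psi(\sigma n)}=\infty,$$

*the limit being taken as $\sigma\to0^+$.*

*Proof* The sequences $\{P_n(\sigma)\}$ are bounded. Hence a failure of either assertion gives (a) or (b) of Theorem 3.5. □

The next result shows that integrability is the right condition.

**Theorem 3.7** *Let $\psi(t)=1/((1+t)\ell(t))$, where $\ell:[0,\infty)\to[1,\infty)$ is nondecreasing and $\sup_t\ell(2t)/\ell(t)<\infty$. The following are equivalent.*

(i) *There are a stable, strongly convergent method and a constant $C$ such that*

$$\|x_n-z\|\le C\psi(\sigma n)\|v-z\|,\qquad n\ge0,$$

*for every $\sigma\in(0,1]$ and every problem whose operator is $\sigma$-strongly monotone with zero $z$.*

(ii) $\int_0^\infty\psi(t)\,dt=\infty$.

*Proof* Corollary 3.6 shows that (i) implies (ii). Conversely, use (2) with $a_n=\psi(n)/2$. Its coefficients $h_{n,k}=\prod_{i=k}^{n-1}(1-a_i)$, for $k<n$, are bounded, and Theorem 1.2 gives strong convergence.

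If $A$ is $\sigma$-strongly monotone, then

$$\|x-Ax-z\|^2\le\|x-z\|^2-\langle Ax,x-z\rangle\le(1-\sigma)\|x-z\|^2.$$

Thus $e_n=\|x_n-z\|$ satisfies $e_n\le e_0$ and $e_{n+1}\le a_ne_0+(1-\sigma/2)e_n$. For $t=\sigma n\ge2$, iteration from $\lfloor n/2\rfloor\ge n/3$ gives

$$e_n\le\Big(e^{-t/4}+\frac{\psi(n/3)}\sigma\Big)e_0\le\Big(e^{-t/4}+\frac3{t\,\ell(t/3)}\Big)e_0\le C\psi(t)e_0.$$

The last step uses the doubling condition, which also implies that $\ell$ grows at most polynomially. For $t<2$, the bound $e_n\le e_0$ suffices. □

*Remark 1* Two restrictions in Theorem 3.5 are necessary.

- The coefficients must be prescribed. One secant step solves every test problem, and (2) can then be started from its result.
- The rate must refer to all evaluation points. If $\{x_n\}$ is as in Theorem 1.2, the points $(I-A)^nx_n$ converge in norm, and linearly in $n$ under strong monotonicity. The evaluation points $x_n$ used to produce them remain slow.

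## 4 Applications

### 4.1 Application to inertial Halpern-type algorithms

**Corollary 4.1** *Consider (3) with $B=0$ and $w_0=w_1=v$. Let the parameters be prescribed and nonnegative, with $a_n\to0$, $\mu_n\le\mu<1$ and $\sup\lambda_n<\infty$. Suppose that $\{w_n\}$ converges in norm to a zero for every problem. Then it fails to converge linearly on almost every test problem. Moreover, no bound $|w_n|\le\psi(\sigma n)$, with $\psi$ nonincreasing and integrable, holds on all test problems.*

*Proof* The evaluation points $x_n=y_{n+1}$ have the form (4) and inherit the convergence of $\{w_n\}$. On test problems, $|x_n|\le2|w_{n+1}|+|w_n|$. By Theorem 3.5, it suffices to check stability.

The coefficient $e_n$ of $-Ay_k$ in $w_n$ satisfies $e_k=0$, $e_{k+1}=c_k\lambda_k$ and

$$e_{n+1}=(1-a_n)\big(e_n+\mu_n(e_n-e_{n-1})\big),\qquad n>k.$$

Put $L=1/(1-\mu)$ and $f_n=e_n+L(e_n-e_{n-1})$. Then

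$$e_{n+1}=(1-a_n)\big((1-\mu_n/L)e_n+(\mu_n/L)f_n\big),\qquad f_{n+1}=(1+L)e_{n+1}-Le_n.$$

We have $(1+L)(1-\mu/L)-L=(1-\mu)^2>0$ and $a_n\to0$. Beyond an index independent of $k$, both $e_{n+1}$ and $f_{n+1}$ are therefore nonnegative combinations of $e_n$ and $f_n$ with coefficient sum at most one. Hence the array is bounded. □

This includes the alternated inertial version in [1, Remark 2] when its parameters are prescribed. The proof in [1] also identifies the limit as the projection of the anchor. For that stronger conclusion, the obstruction appears on each individual problem.

**Proposition 4.2** *Suppose that the orbit of a stable method converges weakly to the projection of $v$ onto $A^{-1}0$ for every problem. Then $\sum_n\sup_{m\ge n}\|Ax_m\|=\infty$ for every problem with $Av\ne0$.*

*Proof* Let $p\ne v$ be the limit, and suppose that $\rho_n=\sup_{m\ge n}\|Ax_m\|$ is summable. The orbit is bounded, so $S(n;v)\ge-C\rho_n$. Add the clocks of Lemma 2.4(ii) for $C\rho_n$, with start $y$. By Lemma 2.2, we obtain an orbit from $(v,y)$ on a problem with zero $(v,0)$. Its weak limit $(p,0)$ is farther from $(v,y)$ than $(v,0)$ is, a contradiction. □

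### 4.2 Application to linear multistep methods

Consider a recursion with constant real coefficients,

$$x_n=\sum_{i=1}^r\alpha_ix_{n-i}-\sum_{i=0}^r\beta_iAx_{n-i},\qquad\sum_i\alpha_i=1,\quad\beta_0\ge0, \tag{17}$$

where $x_n$ and $Ax_n$ are read as $v$ and $0$ for $n<0$. Dahlquist's root condition [19] requires the roots of $\zeta^r-\sum_i\alpha_i\zeta^{r-i}$ to lie in the closed unit disk, with those on the circle simple.

**Corollary 4.3** *No recursion (17) satisfying the root condition is strongly convergent.*

*Proof* The root condition makes the array $(h_{n,k})$ bounded. If the method were strongly convergent, each $\{P_n(\sigma)\}$ would be a null sequence solving a linear recurrence with constant coefficients. Such sequences decay geometrically, contrary to Corollary 3.6. □

For $B=0$, the constant parameters reported in the experiments of [1] give such a recursion, with roots $1$ and $0.95$.

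### 4.3 Application to the fast Krasnosel'skiĭ–Mann algorithm

Part (b) of Theorem 3.5 also applies to sublinear methods. For $T=I-2A$, the algorithm of Boţ and Nguyen [20] can be written as

$$(n+\alpha)(x_{n+1}-x_n)=n(x_n-x_{n-1})-s\alpha Ax_n-2sn(Ax_n-Ax_{n-1}). \tag{18}$$

We take $x_0=v$ and use (18) for $n\ge0$. For $\alpha=2$ and $s=1/2$, this is (2) with $a_n=1/(n+2)$, which is strongly convergent.

**Corollary 4.4** *For $\alpha>2$ and $0<s\le1$, method (18) is not strongly convergent.*

*Proof* The vectors $f_n=x_{n+1}-x_n+2sAx_n$ satisfy $(n+\alpha)f_n=nf_{n-1}+s\alpha Ax_n$. Telescoping gives

$$\sum_{n\ge k}\prod_{i=k+1}^n\frac i{i+\alpha}\le\frac{k+\alpha}{\alpha-1}.$$

Hence $|h_{n,k}|\le2s+s\alpha/(\alpha-1)$, and the method is stable.

Let $\pi$ be the probability measure on $(0,1)$ with density proportional to $(t(1-t))^{\alpha/2-1}$. Put $m_n=\int(1-2s\sigma t)^n\,d\pi(t)$. Integrating the derivative of $(t(1-t))^{\alpha/2}(1-2s\sigma t)^n$ over $(0,1)$ gives

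$$(n+\alpha)m_{n+1}=(1-s\sigma)(2n+\alpha)m_n-n(1-2s\sigma)m_{n-1}.$$

This is (18) on the test problem, so $P_n(\sigma)=m_n$. For $\sigma\le1/2$, it follows that $|P_n(\sigma)|\le\psi(\sigma n)$, where $\psi(y)=\int e^{-2syt}\,d\pi(t)$. Since $\alpha>2$, we have $\int_0^\infty\psi=(2s)^{-1}\int t^{-1}\,d\pi(t)<\infty$. Theorem 3.5 now excludes strong convergence. □

### 4.4 Discussion and conclusion

**Discussion**

- The results do not cover coefficients computed from the iterates, such as those produced when the safeguard on $\mu_n$ in [1] is active.
- The operator in Theorem 3.5 is obtained by extension and need not be a gradient. No claim is made for methods required to converge only on convex minimization problems.
- Rates that are slower than geometric and do not satisfy (H) are not excluded. We also do not know whether stability can be omitted.

**Conclusion** For stable methods with prescribed coefficients, strong convergence on all inverse strongly monotone problems rules out linear convergence of the evaluation points on almost every scalar test problem. Among the error bounds considered in Theorem 3.7, Halpern's iteration already attains every one that such a method can attain. Within this class, inertia and additional memory cannot remove the barrier.
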